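# For which cost functions is Bayesian denoising a penalized least squares regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval showed that, in white Gaussian noise, the Bayes estimator for the quadratic cost solves a penalized least squares problem whatever the prior. We determine how far this extends to other costs, in dimension $n\ge2$, within two classes.

The first class consists of the nonnegative, locally bounded functions of the error that have a bounded sublevel set of positive measure. No convexity or smoothness is assumed. In this class the property holds for all smooth compactly supported priors exactly for quadratics and their exponentials, up to constants and null sets. The second class consists of the $C^2$ costs with a nondegenerate, well-separated minimum at the true signal, where they vanish. There it holds for all finitely supported priors exactly for weighted Bregman divergences and their exponential transforms.

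For these costs the penalty is explicit. For every other cost in either class, some prior keeps the risks of all penalties bounded away from the Bayes risk. For the cost $\|\cdot\|_p^p$, $p\ge1$, we also find the exact worst-case ratio between the best penalized risk and the Bayes risk, over all dimensions and compactly supported priors. It equals $2$ for $p=1$ and grows exponentially as $p\to\infty$.

## I. Introduction

Suppose that a signal $X\in\mathbb R^n$ with prior $P_X$ is observed through $Y=X+B$, where $B\sim\mathcal N(0,\mathbf I)$ is independent of $X$. An estimator $\psi:\mathbb R^n\to\mathbb R^n$ can be designed by minimizing an expected cost, or by choosing a penalty. We ask for which costs nothing is lost by taking the second route.

### A. Bayesian estimation

A *cost* is a nonnegative, locally bounded Borel function $\mathcal C(z,x)$ of an estimate $z$ and a signal $x$. The risk and the Bayes risk are

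$$R(\psi):=\mathbb E\,\mathcal C(\psi(Y),X),\qquad R_{\mathsf{Bayes}}:=\inf_\psi R(\psi),$$

with the infimum taken over measurable maps. For the quadratic cost, the optimum is the conditional mean $\psi_{\mathsf{MMSE}}$.

### B. Regularization

We call $\psi$ a *penalized least squares (PLS) estimator* if, for some $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ not identically $+\infty$,

$$\psi(y)\in\operatorname{prox}_\phi(y):=\arg\min_z\Big\{\tfrac12\|y-z\|_2^2+\phi(z)\Big\},\qquad\forall y.$$

The penalty need not be convex, smooth or separable. Such a $\psi$ is a selection of subgradients of the finite convex function $y\mapsto\max_z\{\langle y,z\rangle-\frac12\|z\|_2^2-\phi(z)\}$, see [4]. It is therefore Lebesgue measurable and cyclically monotone [16]:

$$\sum_{j=1}^m\langle\psi(y_j),y_{j+1}-y_j\rangle\le0\qquad\text{whenever }y_{m+1}=y_1.\tag{I.1}$$

A map satisfying (I.1) for $m=2$ is called *monotone*. We write $R_{\mathsf{PLS}}$ for the infimum of $R(\psi)$ over all PLS estimators. The penalty may thus be tuned to both the prior and the cost.

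### C. Scope of the penalized interpretation of Bayes estimators

The main theorem of [1] implies that $R_{\mathsf{PLS}}=R_{\mathsf{Bayes}}$ for the quadratic cost and every prior. Subsequent work kept this cost and varied the observation model: linear inverse problems [2], non-Gaussian noise [3], and several noise levels [5].

The closest result on other costs is due to Banerjee, Guo and Wang [6]. Under smoothness assumptions, they show that the Bayes estimator is always the *conditional mean* exactly when the cost is a Bregman divergence. Burger and Lucka [7] express convex PLS estimators as Bayes estimators, for a cost built from the penalty. Barnes et al. [8] ask which priors make the Bayes estimator linear under $L^p$ costs.

Here we fix the cost, let the prior vary, and accept any PLS estimator. We find that the theorem of [1] extends beyond weighted Bregman divergences by one real parameter, and no further in the classes considered. To our knowledge, these classifications and the sharp lower bound that accompanies them are new.

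## II. Main results

For a differentiable function $h$ and $\kappa\in\mathbb R$, set

$$D_h(x,z):=h(x)-h(z)-\langle\nabla h(z),x-z\rangle,\qquad G_\kappa(t):=\frac{e^{\kappa t}-1}{\kappa},\quad G_0(t):=t.$$

The relevant costs are

$$\mathcal C(z,x)=w(x)\,G_\kappa\big(D_h(x,z)\big),\tag{II.1}$$

where $w>0$ is Borel and locally bounded, and $h:\mathbb R^n\to\mathbb R$ is differentiable and strictly convex. Given a prior, define

$$\Lambda(y):=\log\int w(x)\,e^{\kappa h(x)+\langle x,y\rangle-\|x\|_2^2/2}\,dP_X(x),\qquad \phi:=\Lambda^*-\tfrac12\|\cdot\|_2^2+\kappa h,\tag{II.2}$$

where $\Lambda^*$ is the convex conjugate of $\Lambda$.

**Proposition II.1.** *Let $\mathcal C$ be given by (II.1). Assume that*
$$\int w\,(1+|h|+e^{\kappa h})\,e^{\langle x,y\rangle-\|x\|_2^2/2}\,dP_X<\infty\qquad\text{for all }y.$$
*Then, for every $y$, the set of minimizers of $z\mapsto\mathbb E[\mathcal C(z,X)\mid Y=y]$ is $\operatorname{prox}_\phi(y)$. If $\kappa\ge0$ or $P_X$ has compact support, this set is nonempty and $R_{\mathsf{PLS}}=R_{\mathsf{Bayes}}$.*

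The proof is in Appendix A. For a compactly supported prior not carried by a hyperplane, $\Lambda^*-\frac12\|\cdot\|_2^2$ agrees on $\operatorname{Im}\nabla\Lambda$, up to a constant, with the penalty $\phi_{\mathsf{MMSE}}$ of [1] for the prior proportional to $we^{\kappa h}P_X$. So one reweights the prior, takes its MMSE penalty, and adds $\kappa h$.

Our two main theorems show that these examples are the only ones. They rely on an obstruction established in Appendix B and are proved in Appendices C and D.

**Theorem II.2 (shift-invariant costs).** *Let $n\ge2$ and let $\mathcal C(z,x)=\ell(z-x)$ be a cost. Assume that $\{\ell<\tau\}$ is bounded and has positive Lebesgue measure for some $\tau$. The following are equivalent:*

1) *$R_{\mathsf{PLS}}=R_{\mathsf{Bayes}}$ for every prior with a compactly supported $C^\infty$ density;*
2) *there are $\alpha,\kappa\in\mathbb R$, $u_0\in\mathbb R^n$ and a positive definite matrix $M$ such that, for almost every $u$,*
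$$\ell(u)=\alpha+G_\kappa\Big(\tfrac12\langle M(u-u_0),u-u_0\rangle\Big).\tag{II.3}$$

**Theorem II.3 (smooth costs).** *Let $n\ge2$ and let $\mathcal C\in C^2(\mathbb R^n\times\mathbb R^n)$ be a cost. Assume that for every $x$, the function $\mathcal C(\cdot,x)$ vanishes at $x$, has a positive definite Hessian there, and has a positive infimum outside each neighborhood of $x$. The following are equivalent:*

1) *$R_{\mathsf{PLS}}=R_{\mathsf{Bayes}}$ for every finitely supported prior;*
2) *$\mathcal C$ has the form (II.1).*

*Remark II.1.* Theorem II.2 rules out every norm, $\|u\|_p^p$ for $p\ne2$, the Huber and Tukey costs, and the tolerance cost $\mathbf 1\{\|u\|_2>r\}$ with $r>0$. Among additively separable costs in its class, only quadratics remain. Indeed, the mixed second derivatives of (II.3) cannot vanish identically when $\kappa\neq0$.

*Remark II.2.* The restriction $n\ge2$ is needed. For $n=1$ the posterior median can be chosen nondecreasing, and every nondecreasing function is a PLS estimator [4, Corollary 4].

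We next measure the loss for power costs. For $p\ge1$ let

$$c_p:=\sup_\xi\frac{\mathbb E|\xi-\mathbb E\xi|^p}{\min_{t\in\mathbb R}\mathbb E|\xi-t|^p},$$

where $\xi$ ranges over bounded nonconstant real random variables. This is the re-centering constant studied in [13].

**Theorem II.4 (sharp lower bound).** *Let $\mathcal C(z,x)=\|z-x\|_p^p$ with $p\ge1$.*

1) *Every compactly supported prior satisfies $R_{\mathsf{PLS}}\le R(\psi_{\mathsf{MMSE}})\le c_pR_{\mathsf{Bayes}}$.*
2) *For every $0<c<c_p$ and all sufficiently large $n$, there is a compactly supported prior with $R_{\mathsf{Bayes}}>0$ such that $R(\psi)\ge c\,R_{\mathsf{Bayes}}$ for every monotone estimator $\psi$. In particular, $R_{\mathsf{PLS}}\ge c\,R_{\mathsf{Bayes}}$.*

*Moreover, $c_1=2$, $c_p>1$ for $p\ne2$, and $2^p/(4p)\le c_p\le2^p$ for $p\ge2$.*

The proof is in Appendix E. In the worst case, tuning the penalty to the cost therefore gains nothing over using $\phi_{\mathsf{MMSE}}$.

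## III. Worked examples

**A family joining MMSE and MAP estimation.** Take $w=1$ and $h=\frac12\|\cdot\|_2^2$, and let $X$ be uniform on $\{-1,1\}^n$. Up to constants, $\Lambda(y)=\sum_i\log\cosh y_i$ and

$$\phi(z)=\sum_i\Big[\tfrac{1+z_i}2\log(1+z_i)+\tfrac{1-z_i}2\log(1-z_i)+\tfrac{\kappa-1}2z_i^2\Big],\qquad z\in[-1,1]^n.$$

The Bayes estimate solves $z_i=\tanh(y_i-\kappa z_i)$. At $\kappa=0$ it is the MMSE estimate. For $\kappa<-1$ it jumps at $y_i=0$. As $\kappa\to-\infty$ with $y_i\ne0$, it tends to the maximum a posteriori (MAP) estimate $\operatorname{sign}y_i$.

**The unsquared Euclidean error.** Take $n=2$ and $\mathcal C(z,x)=\|z-x\|_2$. Consider the points and weights

$$x_1=(-1,0),\quad x_2=(0,-2),\quad x_3=(3,4),\qquad(q_1,q_2,q_3)=\tfrac1{12}(3,4,5).$$

Give $x_i$ a prior mass proportional to $q_ie^{\|x_i\|_2^2/2}$, so that the posterior at $y=0$ is $q$. With $v_i=x_i/\|x_i\|_2$ we have $\sum q_iv_i=0$, so the Bayes estimate at $y=0$ is the origin. Its Jacobian there is $H^{-1}N$, where

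$$H=\sum_i q_i\frac{\mathbf I-v_iv_i^T}{\|x_i\|_2}=\frac1{50}\begin{pmatrix}11&-2\\-2&14\end{pmatrix},\qquad N=\sum_iq_i\|x_i\|_2\,v_iv_i^T=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Thus

$$H^{-1}N=\frac13\begin{pmatrix}16&18\\13&24\end{pmatrix}.$$

This matrix is not symmetric, and Lemma B.1 gives $R_{\mathsf{PLS}}>R_{\mathsf{Bayes}}$. Three atoms in the plane already defeat every penalty.

## IV. Discussion

Costs of the form (II.1) have appeared before for other reasons. Exponentials of quadratics are the criteria of risk-sensitive estimation and control [9]. For $\kappa<0$ they give the correntropy criterion, which is known to yield a smoothed MAP estimator [11]. For general $h$, the case $\kappa<0$ is closely related to Lindley's conjugate utilities [10]. Proposition II.1 is an application of Fenchel duality for $\kappa>0$ and of Toland duality [12] for $\kappa<0$. The main content of Theorems II.2 and II.3 is the converse.

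The extension from $\kappa=0$ to all $\kappa$ permits jumps, but it does not produce thresholding. Under the assumptions of Proposition II.1, $z\in\operatorname{prox}_\phi(y)$ implies $y-\kappa\nabla h(z)\in\partial\Lambda^*(z)$. If the prior is not carried by a hyperplane, then $\Lambda$ is strictly convex, so $z$ determines $y$. The injectivity found in [1, Lemma II.1] therefore persists.

The classifications concern a property required of *all* priors in a class. Other costs may give PLS estimators for particular priors, as the $\ell^1$ cost does for compactly supported product priors. The $0$–$1$ cost behind MAP estimation lies outside both classes, since it is discontinuous and constant almost everywhere.

## V. Conclusion and perspectives

In dimension at least two, and within the classes of Theorems II.2 and II.3, penalized least squares can match every prior only for the costs (II.3) and (II.1). For power costs with $p\geq1$, the worst-case loss is exactly the factor $c_p$.

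Two questions are left open. We have not classified costs that are neither smooth nor shift-invariant. Also, the priors approaching $c_p$ have growing dimension, and we have not determined the worst-case ratio for fixed $n\ge2$.

## Appendix

We repeatedly use the following fact: a linear form that vanishes on the common kernel of finitely many linear forms is a linear combination of them. A *scalar matrix* is a multiple of $\mathbf I$.

### A. Proof of Proposition II.1

Fix $y$. The set $\operatorname{prox}_\phi(y)$ consists of the minimizers of

$$J(v):=\Lambda^*(v)+\kappa h(v)-\langle y,v\rangle.$$

This function is lower semicontinuous. It is coercive if $\kappa\ge0$, because $\Lambda$ is finite everywhere. It has bounded domain if the prior has compact support. In both cases a minimizer exists.

If $\kappa=0$, the posterior reweighted by $w$ has mean $z_*=\nabla\Lambda(y)$, which is the unique minimizer of $J$. The average of $D_h(x,z)$ under this law is $D_h(z_*,z)$ plus a term independent of $z$. This proves the claim.

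If $\kappa\ne0$, the posterior cost is a positive multiple of $(e^{E(z)}-\text{const})/\kappa$, where

$$E(z):=\Lambda\big(y-\kappa\nabla h(z)\big)+\kappa\big(\langle\nabla h(z),z\rangle-h(z)\big)=\max_v\{\kappa D_h(v,z)-J(v)\}.\tag{A.1}$$

The second equality is $\Lambda=\Lambda^{**}$, and the maximum is attained because $\Lambda$ is finite and convex.

For $\kappa<0$ we must maximize $E$. We have $-J(z)\le E(z)\le-\inf J$, so $\sup E=-\inf J$ and every minimizer of $J$ maximizes $E$. Conversely, let $z$ maximize $E$ and let $v$ attain the maximum in (A.1). Then $J(v)=\inf J$ and $D_h(v,z)=0$, so $z=v$.

For $\kappa>0$ we must minimize $E$. The unique minimizer $z_*$ of $J$ satisfies $y-\kappa\nabla h(z_*)\in\partial\Lambda^*(z_*)$. Hence $v=z_*$ attains the maximum defining $E(z_*)$, and $E(z_*)=-J(z_*)$. For $z\ne z_*$, (A.1) gives $E(z)\ge\kappa D_h(z_*,z)-J(z_*)>E(z_*)$. ∎

### B. A quadratic obstruction

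Fix $a\in\mathbb R^n$. For a compactly supported finite signed measure $q$, let

$$F_q(z,y):=\int\mathcal C(z,x)\,e^{\langle x-a,y\rangle}\,dq(x).$$

When $F_q$ is $C^2$ near $(a,0)$, define

$$g(q):=\nabla_zF_q(a,0),\qquad H(q):=\nabla_z^2F_q(a,0),\qquad N(q):=-\big(\partial_{z_i}\partial_{y_j}F_q(a,0)\big)_{ij}.$$

These are linear in $q$. We call such a measure *anchored at $a$* if $q\ge0$, $g(q)=0$, $H(q)$ is positive definite, and

$$\inf_{\|z-a\|_2\ge r}F_q(z,0)>F_q(a,0)\qquad\text{for all }r>0.$$

**Lemma B.1.** *If $q$ is anchored at $a$ and $N(q)H(q)$ is not symmetric, then $R_{\mathsf{PLS}}>R_{\mathsf{Bayes}}$ for the prior proportional to $e^{\|x\|_2^2/2}q$.*

*Proof.* For this prior, $R_{\mathsf{Bayes}}<\infty$ and

$$R(\psi)=\text{const}\cdot\int F_q(\psi(y),y)\,e^{\langle a,y\rangle-\|y\|_2^2/2}\,dy.$$

For small $y$, the function $F_q(\cdot,y)$ is uniformly strongly convex on a fixed ball around $a$. By the implicit function theorem it has a critical point $\psi_*(y)$ in this ball. The map $\psi_*$ is $C^1$, with Jacobian $H^{-1}N$ at $0$.

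Since $q$ has compact support, $F_q(z,y)\ge e^{-L\|y\|_2}F_q(z,0)$ for some $L$. Values of $z$ outside the ball therefore remain suboptimal by a fixed margin for small $y$. Hence there are a ball $U$ around $0$ and $\gamma>0$ such that

$$F_q(z,y)-F_q(\psi_*(y),y)\ge\gamma\min\{1,\|z-\psi_*(y)\|_2^2\},\qquad y\in U,\ z\in\mathbb R^n.\tag{B.1}$$

The matrix $H^{-1}N=H^{-1}(NH)H^{-1}$ is not symmetric. By Green's formula, $\psi_*$ has positive circulation along some small oriented circle in $U$. Passing to a Riemann sum and using continuity, we find points $y_1,\dots,y_m$, $y_{m+1}=y_1$, a number $s>0$ and a ball $U'$ around $0$ with $y_j+U'\subset U$ such that

$$\sum_j\langle\psi_*(y_j+t),y_{j+1}-y_j\rangle\ge s,\qquad t\in U'.$$

Put $\eta=s/\sum_j\|y_{j+1}-y_j\|_2$ and let $\psi$ be any PLS estimator. By (I.1), for each $t\in U'$ we have $\|\psi-\psi_*\|_2\ge\eta$ at one of the points $y_j+t$. This inequality thus holds on a subset of $U$ of measure at least $|U'|/m$. By (B.1), replacing $\psi$ with $\psi_*$ on $U$ shows that $R(\psi)\ge R_{\mathsf{Bayes}}+\Delta$, with $\Delta>0$ independent of $\psi$. ∎

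Let $\mathcal V$ be the space of signed measures with a $C_c^\infty$ density in the setting of Theorem II.2, and the space of finitely supported signed measures in the setting of Theorem II.3. In both cases $F_q$ is $C^2$ everywhere for $q\in\mathcal V$, and $\mathcal V$ is stable under multiplication by $e^{\|x\|_2^2/2}$. Write $\mathcal V_+$ for its nonnegative elements and $\mathcal K:=\{q\in\mathcal V:g(q)=0\}$.

**Lemma B.2.** *Suppose that $R_{\mathsf{PLS}}=R_{\mathsf{Bayes}}$ for all priors in $\mathcal V$, that some $q_0\in\mathcal V$ is anchored at $a$, and that $g(\mathcal V_+)=\mathbb R^n$. Then*

$$N(q)H(q)\ \text{ is symmetric for every }q\in\mathcal K.\tag{B.2}$$

*Proof.* First let $q\in\mathcal K\cap\mathcal V_+$. For small $\varepsilon>0$, the measure $q_0+\varepsilon q$ is anchored at $a$. Indeed, $a$ remains critical, strong convexity near $a$ persists, and the margin away from $a$ persists because $F_q\ge0$. By Lemma B.1, $N(q_0+\varepsilon q)H(q_0+\varepsilon q)$ is symmetric. So is its coefficient of $\varepsilon^2$, which is $N(q)H(q)$.

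For a general $q\in\mathcal K$, choose $q'\in\mathcal V_+$ with $q'\ge|q|$, and $q''\in\mathcal V_+$ with $g(q'')=-g(q')$. Then $q+t(q'+q'')\in\mathcal K\cap\mathcal V_+$ for $t\ge1$. The symmetry condition is polynomial in $t$, so it also holds at $t=0$. ∎

The next lemma is a version, for symmetric matrices, of the description of commuting linear maps in [15].

**Lemma B.3.** *Let $n\ge2$, and let $\Sigma,H$ be linear maps from a vector space to the symmetric $n\times n$ matrices. Suppose that $\Sigma$ is onto and that $\Sigma(q)$ commutes with $H(q)$ for all $q$. Then there is $\kappa\in\mathbb R$ such that $H(q)-\kappa\Sigma(q)$ is scalar for all $q$.*

*Proof.* If $\Sigma(q)$ is diagonal in an orthonormal basis, then so is $H(q)$. To see this, choose $q'$ with $\Sigma(q')$ diagonal in that basis, with distinct entries. The same holds for $\Sigma(q'+\varepsilon q)$ when $\varepsilon$ is small, so $H(q')$ and $H(q'+\varepsilon q)$ are both diagonal.

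It follows that $H(q)$ is scalar when $\Sigma(q)=0$. For a unit vector $v$, choose $q_v$ with $\Sigma(q_v)=vv^T$. Then $H(q_v)$ is diagonal in every orthonormal basis containing $v$, so it equals $\kappa_vvv^T$ plus a scalar matrix.

Commutation for $q_v+q_{v'}$ gives $(\kappa_v-\kappa_{v'})[vv^T,v'v'^T]=0$. Thus $\kappa_v=\kappa_{v'}$ when $v,v'$ are neither parallel nor orthogonal, and hence in all cases by way of a third vector. The $q_v$ and $\ker\Sigma$ span the space, which concludes the proof. ∎

### C. Proof of Theorem II.2

For 2) ⇒ 1), null sets do not affect the risk when the prior has a density. The constant $\alpha$ is irrelevant, and $u_0$ translates the Bayes estimator. A translate of a PLS estimator is a PLS estimator, as one sees by translating $\phi+\frac12\|\cdot\|_2^2$. Proposition II.1 with a quadratic $h$ now applies.

Assume 1) and let $\Omega=\{\ell<\tau\}$. Derivatives of $\ell$ are taken in the sense of distributions. Writing the density $q$ in the variable $u=a-x$, we have

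$$g(q)=\langle\nabla\ell,q\rangle,\qquad H(q)=\langle\nabla^2\ell,q\rangle,\qquad N(q)=\langle\nabla\ell\,u^T,q\rangle.$$

**Step 1: Lemma B.2 applies.** There is no $v\ne0$ with $\partial_v\ell\ge0$. Otherwise $\Omega-sv\subset\Omega$ up to a null set for all $s>0$, which is impossible for a bounded set of positive measure. The convex cone $g(\mathcal V_+)$ therefore lies in no half-space, and equals $\mathbb R^n$. The same property of $\Omega$ shows that $\ell$ has no nonzero period, even up to null sets.

Mollifying at a Lebesgue point of $\ell$ in $\Omega$ gives a probability density $\rho\in C_c^\infty$ with $\inf(\ell\star\rho)<\tau$. Moreover $\ell\star\rho\ge\tau$ outside some open ball $O$.

By the first paragraph, the smooth functions $\ell\star q$, $q\in\mathcal V_+$, separate points, and their gradients span $\mathbb R^n$ at every point. By compactness, finitely many of them form an immersion on $\overline O$, which separates all sufficiently close pairs. Finitely many more separate the remaining pairs. We obtain an injective immersion $\Phi=(\ell\star q_i)_{i\le m}$ on $\overline O$.

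Set $f_s=\ell\star\rho+\langle s,\Phi\rangle$ for $s\in(0,\varepsilon)^m$. If $\varepsilon$ is small, then $\inf f_s<\tau$, while $f_s\ge\tau$ outside $O$. Two further properties hold for almost every $s$:

- All critical points of $f_s$ in $O$ are nondegenerate. This follows from the parametric form of Sard's theorem, since $(z,s)\mapsto\nabla f_s(z)$ is a smooth submersion.
- The minimizer of $f_s$ is unique. Indeed, the concave function $s\mapsto\min_{\overline O}f_s$ is differentiable almost everywhere, and $\Phi(z)$ is a supergradient for every minimizer $z$.

For such an $s$, the measure $\rho+\sum s_iq_i$ is anchored at the minimizer, which we take as $a$. Hence (B.2) holds.

**Step 2: normalization.** Replacing $\ell(u)$ by $\ell(Tu+u_0)$, with $T$ invertible, changes $NH$ into $T^TNHT$ on $\mathcal K$. So (B.2) is invariant under affine changes of variable. We may thus assume that the uniform law on $\Omega$ has mean $0$ and covariance $\mathbf I$. Then, for any matrix $T$ and vector $c$,

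$$\langle Tu+c,\nabla\ell\rangle=0\quad\Longrightarrow\quad c=0\ \text{ and }\ T^T=-T.\tag{C.1}$$

Indeed, the affine flow of $Tu+c$ then preserves $\ell$ almost everywhere. It preserves the uniform law on $\Omega$, hence its mean and covariance, so it consists of orthogonal linear maps.

**Step 3: some $q_*\in\mathcal K$ has $N(q_*)=0$ and $H_*:=H(q_*)\ne0$.** Suppose not. Then each $\partial_i\partial_j\ell$ is a linear combination of the distributions $\partial_k\ell$ and $u_m\partial_k\ell$. In other words,

$$\partial_i\nabla\ell=A_i(u)\nabla\ell,$$

with matrices $A_i$ affine in $u$. By this system, $\nabla\ell\in H^s_{\rm loc}$ implies $\nabla\ell\in H^{s+1}_{\rm loc}$, so $\ell$ has a smooth representative. This representative has a nonempty bounded sublevel set, hence a minimizer, where $\nabla\ell=0$. Along each line through that point, $\nabla\ell$ solves a homogeneous linear differential equation. Thus $\nabla\ell\equiv0$, contradicting Step 1.

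**Step 4: $\ell$ is radial.** Applying (B.2) to $q$ and $q+q_*$ shows that $N(q)H_*$ is symmetric on $\mathcal K$. For each antisymmetric $A$, the distribution $\langle AH_*u,\nabla\ell\rangle$ therefore vanishes on $\mathcal K$, so it is a linear combination of the $\partial_k\ell$. By (C.1), it is zero and $AH_*$ is antisymmetric.

The latter means $AH_*=H_*A$. As $A$ is arbitrary and $H_*$ is symmetric, $H_*$ is a nonzero scalar matrix. Hence $\langle Au,\nabla\ell\rangle=0$ for all antisymmetric $A$. Since $n\geq 2$, we get $\ell(u)=f(\|u\|_2^2/2)$ almost everywhere, for a locally bounded $f$.

**Step 5: the profile.** Now $N(q)$ is symmetric on $\mathcal K$, so (B.2) says that it commutes with $H(q)$. The map $N$ sends $\mathcal K$ onto the symmetric matrices. Otherwise $\langle Su,\nabla\ell\rangle$ would vanish on $\mathcal K$ for a symmetric $S\ne0$, contradicting (C.1).

By Lemma B.3, the $(1,2)$ entry of $H-\kappa N$ vanishes on $\mathcal K$ for some $\kappa$. Thus

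$$\partial_1\partial_2\ell-\kappa u_2\,\partial_1\ell=\langle c,\nabla\ell\rangle$$

for some vector $c$. The left side is even in $u$ and the right side is odd, so both vanish. On $\{u_1>0,u_2>0\}$ this reads

$$u_1u_2\,(f''-\kappa f')(\|u\|_2^2/2)=0.$$

On that set, $u\mapsto\|u\|_2^2/2$ is a submersion onto $(0,\infty)$. Hence $f''=\kappa f'$ as distributions, and $f=\alpha+\beta G_\kappa$ almost everywhere. The assumption on $\Omega$ forces $\beta>0$. Since $\beta G_\kappa(t)=G_{\kappa/\beta}(\beta t)$, undoing the normalization gives (II.3). ∎

### D. Proof of Theorem II.3

Proposition II.1 gives 2) ⇒ 1). Assume 1). Write $u=a-x$, and let $M(a)$ be the Hessian of $\mathcal C(\cdot,a)$ at $a$. Locally uniformly in $a$,

$$g_x(a):=\nabla_a\mathcal C(a,x)=M(a)u+o(\|u\|_2).\tag{D.1}$$

For every $a$, the measure $\delta_a$ is anchored at $a$, and (D.1) implies $g(\mathcal V_+)=\mathbb R^n$. Hence (B.2) holds at every $a$, with $N(q)=\sum_xq_x\,g_xu^T$.

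**Step 1: direction of the gradient.** We have $N(\delta_a)=0$ and $H(\delta_a)=M$. Applying (B.2) to $q$ and $q+\delta_a$ shows that $N(q)M$ is symmetric on $\mathcal K$. Therefore, for fixed $a$,

$$g_x(Mu)^T-(Mu)g_x^T=L(g_x)$$

for some linear map $L$. The left side is $O(\|u\|_2^2)$, so (D.1) forces $L=0$. Thus $g_x$ is parallel to $Mu$. With $W_0=M/\operatorname{tr}M$, we can write

$$\nabla_a\mathcal C(a,x)=\beta(a,x)\,W_0(a)(a-x).\tag{D.2}$$

By (D.1), $\beta$ extends continuously to the diagonal, with $\beta(a,a)=\operatorname{tr}M(a)>0$. Factorizations of this kind are known in the theory of scoring functions as Osband's principle [14].

We claim that $W_0$ is $C^1$. Near a given point, choose nearby $x_0,\dots,x_n$ such that all $\beta_i:=\beta(a,x_i)$ are positive, the vectors $u^{(i)}=a-x_i$ for $i\ge1$ form a basis, and $u^{(0)}=\sum_{i\ge1} t_i(a)u^{(i)}$ with all $t_i\ne0$. Then

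$$g_{x_0}=\sum_{i\ge1}t_i\,(\beta_0/\beta_i)\,g_{x_i}.$$

The $g_{x_i}$ are $C^1$ in $a$, and those with $i\ge1$ form a basis, so the ratios $\beta_0/\beta_i$ are $C^1$. Hence so are the vectors $\beta_0W_0u^{(i)}=(\beta_0/\beta_i)g_{x_i}$, and therefore the matrix $\beta_0W_0$. Dividing by its trace proves the claim. By (D.2), $\beta(\cdot,x)$ is then $C^1$ away from $x$.

**Step 2: an equation for $\beta$.** Fix $a$ and consider measures $q\in\mathcal K$ that do not charge $a$. They are characterized by $\sum q_x\beta u=0$. For these measures,

$$N(q)=W_0\Sigma(q),\qquad\Sigma(q):=\sum q_x\,\beta\,uu^T.$$

Pairs of atoms at $a\pm u$, with $u$ small and weights $1/\beta$, show that $\Sigma$ is onto the symmetric matrices. By (B.2), $W_0^{1/2}\Sigma W_0^{1/2}$ commutes with $W_0^{-1/2}HW_0^{-1/2}$. Lemma B.3 gives a number $k=k(a)$ such that $H(q)-kW_0\Sigma(q)W_0$ is always a multiple of $W_0$.

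Now differentiate (D.2) and sum against $q$. The term involving derivatives of $W_0$ is linear in $\beta u$, so it drops out, leaving

$$H(q)=\Big(\sum q_x\beta\Big)W_0+W_0\sum q_x\,u\,(\nabla_a\beta)^T.$$

With $v_x:=\nabla_a\beta-k\beta W_0u$, the matrix $\sum q_x\,uv_x^T$ is therefore scalar whenever $\sum q_x\beta u=0$. Hence there is a linear matrix-valued map $L$ such that

$$uv_x^T-\tfrac1n\langle u,v_x\rangle\mathbf I=\beta(a,x)L(u),\qquad x\ne a.\tag{D.3}$$

We use an elementary observation. Suppose that $s$ is a scalar function and that $s(u)u=P(u)$ on a punctured neighborhood of $0$, where $P$ is a homogeneous polynomial map of degree $d$. Then $s$ is a homogeneous polynomial of degree $d-1$ there. Indeed, $u_jP_1=u_1P_j$ for all $j$, and $j=2$ shows that $u_1$ divides $P_1$.

For small $u\neq0$, put $r(u)=v_x/\beta$. Multiplying (D.3) on the right by $u$ gives $(1-\frac1n)\langle u,r\rangle u=L(u)u$, so $\langle u,r\rangle$ is linear. By (D.3), each column $r_j(u)u$ of $ur^T$ is then linear, so $r$ is a constant vector $c=c(a)$.

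This identifies $L(u)$ as the traceless part of $uc^T$. For any $x\ne a$, (D.3) now says that $u(v_x-\beta c)^T$ is scalar. It has rank at most one and $n\ge2$, so it is zero. We have proved

$$\nabla_a\beta(a,x)=\beta(a,x)\big[k(a)W_0(a)(a-x)+c(a)\big],\qquad x\ne a.\tag{D.4}$$

**Step 3: integration.** Comparing $\nabla_a\log\beta$ at two fixed points $x$ near $a$ shows that $k$, and then $c$, are continuous. Along each ray from $x$, (D.4) is a linear differential equation, so $\beta>0$ everywhere. The gradient of $\log\beta(\cdot,x)$ extends continuously to $x$, so this function is $C^1$ on $\mathbb R^n$.

The $C^1$ map with components $\log\beta(a,0)-\log\beta(a,e_i)$ has the symmetric Jacobian $kW_0$. Hence $kW_0=\nabla^2\eta$ for some $\eta\in C^2$. Since $\nabla_aD_\eta(x,a)=\nabla^2\eta(a)(a-x)$, (D.4) integrates to

$$\beta(a,x)=w(x)\,\rho(a)\,e^{D_\eta(x,a)},$$

with $w>0$ continuous and $\rho>0$ of class $C^1$. Set $W=\rho W_0$ and $\kappa(a)=k(a)/\rho(a)$. Then

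$$\nabla_a\mathcal C=w(x)\,e^{D_\eta(x,a)}\,Wu,\qquad\nabla^2\eta=\kappa(a)W.\tag{D.5}$$

The Hessian of $\mathcal C(\cdot,x)$, divided by $we^{D_\eta}$, is the sum of $\kappa(a)(Wu)(Wu)^T$ and the Jacobian of $a\mapsto W(a)(a-x)$. This Jacobian is thus symmetric for all $x$. Subtracting two values of $x$ shows that every column of $W$ is a gradient. As $W$ is symmetric, $W=\nabla^2h$ for some $h$, which is strictly convex because $W$ is positive definite.

In the local coordinates $\zeta=\nabla h(a)$, the map $\nabla\eta$ has Jacobian $\kappa\mathbf I$. On a coordinate box, its $i$-th component depends only on $\zeta_i$. So $\kappa$ is a function of $\zeta_1$ alone and also of $\zeta_2$ alone, and is therefore constant.

Consequently $D_\eta=\kappa D_h$, and (D.5) becomes $\nabla_a\mathcal C=w(x)\nabla_aG_\kappa(D_h(x,a))$. Both $\mathcal C$ and $wG_\kappa(D_h)$ vanish at $a=x$, which gives (II.1). ∎

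### E. Proof of Theorem II.4

**Upper bound.** The conditional mean is a PLS estimator, by [1] or Proposition II.1. Apply the definition of $c_p$ to each coordinate of the posterior, sum, and average over $Y$.

**The prior.** The case $c<1$ is trivial, so let $1\le c<c_p$. Choose a bounded centered $\xi$ such that the convex function $r(t):=\mathbb E|t-\xi|^p$ satisfies $r(0)>c\,r(t_*)>0$ at a minimizer $t_*$. Replacing $\xi$ by $-\xi$ if needed, assume $t_*<0$. Fix $0<\delta<-t_*$ with $r(-\delta)>c\,r(t_*)$.

Let $\varepsilon=n^{-1/3}$. Let $S$ be a uniform sign, let $\xi_1,\dots,\xi_n$ be copies of $\xi$, all independent, and put

$$X_i=\varepsilon S(\xi_i+\delta).$$

The posterior is never a point mass, so $R_{\mathsf{Bayes}}>0$. Given $S$, the mean of $Y$ points along $S\mathbf 1$, while the best constant estimate $\varepsilon S(t_*+\delta)\mathbf 1$ points the opposite way. We show that a monotone estimator cannot exploit this.

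**The Bayes risk.** Given $S$, the sum $\sum Y_i$ has mean $n\varepsilon\delta S$ and variance $O(n)$. Since $n\varepsilon^2\to\infty$, its sign $\hat S$ equals $S$ with probability tending to one. The estimator $\varepsilon\hat S(t_*+\delta)\mathbf 1$ gives

$$R_{\mathsf{Bayes}}\le n\varepsilon^p\big(r(t_*)+o(1)\big).\tag{E.1}$$

**Monotone estimators.** Let $\psi$ be monotone, and let $\bar\psi$ be the average of its coordinates. All error terms below are uniform in $\psi$.

The event $\mathcal A=\{\max_i|Y_i|\le\varepsilon^{-1/2}\}$ has probability $1-o(1)$. The conditional law of $\xi_i$ given $(S,Y)$ has a density, with respect to the law of $\xi$, proportional to

$$\exp\big(\varepsilon SY_i(\xi+\delta)-\varepsilon^2(\xi+\delta)^2/2\big).$$

On $\mathcal A$ this density is at least $1-o(1)$. By Jensen's inequality across coordinates,

$$\frac{R(\psi)}{n\varepsilon^p}\ge(1-o(1))\,\mathbb E\big[\mathbf 1_{\mathcal A}\,r\big(S\bar\psi(Y)/\varepsilon-\delta\big)\big]\ge\mathbb E\,\tilde r\big(S\bar\psi(Y)/\varepsilon-\delta\big)-o(1),$$

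where $\tilde r:=\min\{r,2r(-\delta)\}$ is bounded.

Let $\xi'$ be an independent copy of $\xi$. Given $S$, the $\chi^2$ divergence of the law of $Y$ from $\mathcal N(\varepsilon\delta S\mathbf 1,\mathbf I)$ is

$$\big(\mathbb Ee^{\varepsilon^2\xi\xi'}\big)^n-1=\big(1+O(\varepsilon^4)\big)^n-1\longrightarrow0.$$

The total variation distance also tends to zero. Therefore

$$\frac{R(\psi)}{n\varepsilon^p}\ge\tfrac12\,\mathbb E\big[\tilde r(T_+)+\tilde r(T_-)\big]-o(1),\qquad T_\pm:=\pm\frac{\bar\psi(B\pm\varepsilon\delta\mathbf 1)}\varepsilon-\delta.$$

Monotonicity gives $T_++T_-\ge-2\delta$. Since $r$ is convex and nondecreasing on $[-\delta,\infty)$, we get $r(T_+)+r(T_-)\ge2r(-\delta)$. As $r\ge0$, it follows that $\tilde r(T_+)+\tilde r(T_-)\ge2r(-\delta)$ as well. Thus

$$R(\psi)\ge n\varepsilon^p\big(r(-\delta)-o(1)\big).$$

Together with (E.1), this proves 2).

**The constant.** The triangle and Jensen inequalities give $c_p\le2^p$. For $p=1$, a Bernoulli variable of parameter $b<\frac12$ has ratio $2(1-b)$, so $c_1=2$. For $p>1$, $p\ne2$, the mean of this variable does not minimize $\mathbb E|\xi-t|^p$, because $(1-b)b^{p-1}\ne b(1-b)^{p-1}$. Hence $c_p>1$. Finally, for $p\ge2$, let $\xi=1$ with probability $1/p$ and $\xi=-1$ otherwise. Then $\mathbb E|\xi|^p=1$, while

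$$\mathbb E|\xi-\mathbb E\xi|^p\ge\frac1p\Big(2-\frac2p\Big)^p\ge\frac{2^p}{4p}.\qquad∎$$
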